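# Short proofs for temporal-difference learning in the lazy training and mean-field regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agazzi and Lu proved that temporal-difference (TD) learning with a nonlinear approximator converges exponentially in the lazy training regime. We give an elementary proof. In the harder, under-parametrized case, a single differential inequality shows that the speed of the parameters decays exponentially, and the error bound follows from the equation satisfied by the limit. We recover the under- and over-parametrized statements in full, with better constants. We also give a short proof of their mean-field optimality theorem, which needs only convergence of the predictor.

## 1. Introduction

Much of deep reinforcement learning rests on fitting a neural network to a value function by TD updates. These updates do not descend an objective function. They converge for linear models, but can diverge for smooth nonlinear ones [TV97].

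Agazzi and Lu [AL22] showed that convergence is restored when the model is multiplied by a large factor $\alpha$, the *lazy* scaling of [COB19]. The limit is the true value function if the model is over-parametrized. Otherwise its error is controlled by the best approximation in the initial tangent space. Our aim is to prove this result as directly as possible. We also treat their companion theorem, that a convergent mean-field TD flow has the correct limit.

**Related Works.** The only proof we know of the full under-parametrized theorem is that of [AL22]. It flattens the manifold of predictors, equips it with a pushforward metric, constructs an invariant ball, and checks a contraction condition along geodesics in order to apply [SB14]. The error bound then requires a comparison with the linearized flow, uniformly in time.

We use the speed as a Lyapunov function. This idea goes back to Krasovskii [Kr63], and finite length as a convergence test near a continuum of equilibria is developed in [BB10]. Plenk et al. [P+26] use decay of the gradient norm for lazy training of regularized gradient flows. The splitting of the TD Jacobian into a linear term and a curvature term appears in Gallici et al. [G+25]. Their stability criterion asks for negativity in every parameter direction, which fails when parameters are redundant. We need negativity only in the direction of the velocity, where constant rank supplies it. Our last step is the Pythagorean estimate for projected equations [TV99, YB10]. In the over-parametrized case we keep the Lyapunov function of [AL22] and only shorten the estimates.

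In the mean-field regime we follow the escape-region strategy of Chizat and Bach [CB18], on which [AL22] builds. The second-moment identity we use comes from [BrB20, AL22]. Second moments are used to exclude escape in [Wo20, PPP26], and the flow is inverted to propagate support properties in [PN20, PPP26]. Petit, Poon and Peyré [PPP26] correct the construction of [CB18] on unbounded domains by adding a weighted gradient hypothesis, and they initialize with full support. We keep the hypotheses of [AL22], using a radial truncation and an argument backward in time.

**Contributions.**

1. We prove the under-parametrized theorem, including local attraction and the error bound, without Riemannian metrics, contraction theory or a linearized flow. The inverse function theorem is needed only to show that nearby equilibria represent the same predictor.
2. We prove the over-parametrized theorem under a weaker smallness condition and with twice the rate.
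3. We show that if the mean-field predictor converges, its limit is the value function.

**Organization of the paper.** Section 2 fixes the setting. Section 3 treats over-parametrized models, and Section 4 treats under-parametrized models in both scalings. Section 5 gives two examples and Section 6 concludes. Two lemmas are proved in the appendix.

## 2. Markov reward processes and the rescaled TD dynamics

Consider a Markov reward process with transition operator $P$, bounded mean reward $\bar r$ and discount factor $\gamma\in(0,1)$. Its value function is $V^*=\sum_{j\ge0}(\gamma P)^j\bar r$.

**Assumption 1.** The process has a stationary probability measure $\mu$.

Let $\mathcal F=L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$.

**Assumption 2.** The model $\mathbb R^p\ni w\mapsto V_w\in\mathcal F$ is differentiable, and $J_w:=DV_w$ is $L$-Lipschitz in operator norm, where $L>0$.

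In particular,
$$\|V_{w+h}-V_w-J_wh\|\le \tfrac L2|h|^2. \tag{1}$$

For $\lambda\in[0,1)$, the TD operator is $T^\lambda=(1-\lambda)\sum_{m\ge0}\lambda^m(T^0)^{m+1}$, where $T^0f=\bar r+\gamma Pf$. Since $T^0V^*=V^*$,
$$T^\lambda f-f=A(V^*-f),\qquad A:=\mathrm{Id}-K,\qquad K:=(1-\lambda)\sum_{m\ge0}\lambda^m(\gamma P)^{m+1}.$$
Jensen's inequality and stationarity give $\|P\|\le1$. Hence, as in [TV97],
$$\|K\|\le q:=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\le\gamma,\qquad \|A\|\le2,\qquad \langle f,Af\rangle\ge(1-q)\|f\|^2. \tag{2}$$

### 2.1 The lazy scaling

The lazy theorems of [AL22] concern the averaged dynamics $\dot w=\alpha^{-1}J_w^*\big(T^\lambda(\alpha V_w)-\alpha V_w\big)$, where $J_w^*:\mathcal F\to\mathbb R^p$ is the adjoint. We write it as
$$\dot w=J_w^*\delta_w,\qquad \delta_w:=A(V^*/\alpha-V_w). \tag{3}$$
The vector field is locally Lipschitz, so solutions are unique and exist as long as they remain bounded. We denote the initialization by $w_0$ and set $J_0=J_{w_0}$.

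## 3. Over-parametrized regime

Suppose that $J_0$ is surjective, with smallest singular value $\sigma_{\min}>0$. Let $J_0^+f$ be the shortest preimage of $f$. The pushforward norm of [AL22] is $\|f\|_0=|J_0^+f|$. Fix $\kappa\ge1$ such that $\kappa^{-1}\|f\|_0\le\|f\|\le\kappa\|f\|_0$ for all $f$.

**Theorem 1 (Lazy training, over-parametrized case).** *Let $M=(1-\gamma)\sigma_{\min}/(96\kappa^2L)$. If $\|V_{w_0}\|_0<M$ and $\alpha>\|V^*\|_0/M$, then the solution of (3) from $w_0$ satisfies, for all $t\ge0$,*
$$\|\alpha V_{w(t)}-V^*\|_0^2\le e^{-(1-\gamma)t/\kappa^2}\|\alpha V_{w_0}-V^*\|_0^2,\qquad |w(t)-w_0|\le\frac4\alpha\|\alpha V_{w_0}-V^*\|_0 .$$
*In particular, $\sup_t|w(t)-w_0|=O(\alpha^{-1})$ when $\|V_{w_0}\|_0=O(\alpha^{-1})$.*

The threshold in [AL22] is $M\cdot(1-\gamma)\sigma_{\min}/(2\|J_0\|)<M$, so their hypotheses imply these.

**Proof.** Put
$$e=V_w-V^*/\alpha,\qquad x=J_0^+e,\qquad v=-J_0^*Ae,\qquad c=\frac{1-\gamma}{2\kappa^2}.$$
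Then $|x(0)|<2M$. Points with $x=0$ are equilibria, so we may assume that $x$ never vanishes. We have $|x|\le\kappa\|e\|$. Also $|v|\le2\kappa\|e\|$, because $\|J_0h\|\le\kappa\|J_0h\|_0\le\kappa|h|$. Thus (2) gives
$$-x\cdot v=\langle e,Ae\rangle\ge c\,|x|\max\{2|x|,|v|\}. \tag{4}$$

Let $E=J_0^+(J_w-J_0)$, so that $J_w=J_0(\mathrm{Id}+E)$. Then
$$\dot w=v+E^\top v,\qquad \dot x=(J_0^+J_0+E)\dot w,$$
and $J_0^+J_0$ is an orthogonal projection fixing $v$. While $|w-w_0|\le8M$ we have $\|E\|\le8ML/\sigma_{\min}=c/6$, and therefore
$$|\dot w-v|\le\tfrac c6|v|,\qquad |\dot x-v|\le\tfrac c2|v|.$$
Together with (4), this yields $x\cdot\dot x\le\frac12x\cdot v$, and so
$$\tfrac{d}{dt}|x|\le-\max\{c|x|,\tfrac c2|v|\}.$$
The first term in the maximum gives the claimed decay. The second gives $|\dot w-\dot x|\le\frac{2c}3|v|\le-\frac43\frac d{dt}|x|$, whence
$$|w(t)-w_0|\le|x(t)-x(0)|+\tfrac43|x(0)|\le4|x(0)|<8M.$$
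The solution therefore never leaves the ball, and both estimates hold for all time. ∎

**Remark.** The constants $\sigma_{\min}$ and $L$ enter only through the bound on $E$. On a finite state space they may both be measured in the Euclidean norm instead of the norm of $L^2(\mu)$.

## 4. Under-parametrized regime

### 4.1 Lazy training regime

We now drop surjectivity and allow $\mathcal F$ to be infinite-dimensional. Let $\Pi_0$ be the orthogonal projection onto $\operatorname{ran}J_0$.

**Theorem 2 (Lazy training, under-parametrized case).** *Suppose that $V_{w_0}=0$ and that $J_w$ has constant rank near $w_0$. There are constants $\alpha_0,\ell,C>0$ and an open ball $B'$ centered at $w_0$ such that the following holds for every $\alpha>\alpha_0$.*

*(a) The solution of (3) from $w_0$ converges to an equilibrium $w_\infty\in B'$. With $\tilde V^*:=\alpha V_{w_\infty}$,*
$$\alpha|w(t)-w_\infty|+\|\alpha V_{w(t)}-\tilde V^*\|\le Ce^{-\ell t}.$$

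*(b) The fixed point $\tilde V^*$ is locally attractive: every solution starting in $B'$ converges at exponential rate $\ell$ to an equilibrium $z$ with $\alpha V_z=\tilde V^*$.*

*(c) If $\Pi$ is the orthogonal projection onto $\operatorname{ran}J_{w_\infty}$, then $\Pi(T^\lambda\tilde V^*-\tilde V^*)=0$ and*
$$\|\tilde V^*-V^*\|<\frac{\|\Pi_0V^*-V^*\|}{\sqrt{1-q^2}}+\frac C\alpha .$$

Since $(1-q^2)^{-1/2}\le(1-q)^{-1}=(1-\lambda\gamma)/(1-\gamma)$, part (c) implies the bound in [AL22].

The rank hypothesis is used through two facts of calculus, proved in Appendix A. The second is needed only for (b).

**Lemma 3.** *There are $\sigma>0$ and a closed ball $B$ centered at $w_0$ such that, for all $w,w'\in B$:*

*(i) $\|J_wu\|\ge\sigma|u|$ for every $u\in\operatorname{ran}J_w^*$;*

*(ii) there is $h\in\mathbb R^p$ with $V_{w+h}=V_{w'}$ and $\sigma|h|\le\|V_{w'}-V_w\|$.*

**Proof of Theorem 2.** Let $b$ bound $\|J_w\|$ on $B$. Since $V_{w_0}=0$,
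$$\|\delta_w\|\le2\|V^*\|/\alpha+2b|w-w_0|\qquad(w\in B). \tag{5}$$
Shrink the radius $\rho$ of $B$ and take $\alpha_0$ large, so that
$$L\|\delta_w\|\le\ell:=\tfrac12(1-q)\sigma^2\qquad(w\in B,\ \alpha>\alpha_0). \tag{6}$$

*Convergence.* Consider a solution while it lies in $B$, and let $u=\dot w=J^*\delta$ be its velocity. The curve $t\mapsto J_{w(t)}$ is Lipschitz with values in the Hilbert space $\mathcal F^p$. It is thus differentiable almost everywhere, with $\|\dot J\|\le L|u|$. Moreover $\dot\delta=-AJu$, and $u\in\operatorname{ran}J^*$ by definition. By (2), (6) and Lemma 3(i),
$$\frac12\frac d{dt}|u|^2=\langle\dot Ju,\delta\rangle-\langle Ju,AJu\rangle\le\ell|u|^2-2\ell|u|^2=-\ell|u|^2 \tag{7}$$
almost everywhere. As $u$ is Lipschitz, $|u(t)|\le e^{-\ell t}|u(0)|$. Integrating and using (5),
$$|w(t)-w_0|\le|w(0)-w_0|+\frac b\ell\|\delta_{w(0)}\|\le C_1\big(|w(0)-w_0|+\alpha^{-1}\big), \tag{8}$$
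where $C_1\ge1$ does not depend on $\alpha$ or $w(0)$.

Give $B'$ the radius $\rho'=\rho/(2C_1)$, and require $\alpha_0\ge C_1/\rho'$. For $w(0)\in B'$, the right side of (8) is less than $\rho$, so the solution stays in $B$ forever. Its speed decays exponentially, so it converges to an equilibrium $z\in B$, and
$$|w(t)-z|\le\ell^{-1}|u(0)|\,e^{-\ell t}.$$
For $w(0)=w_0$ we have $|u(0)|\le2b\|V^*\|/\alpha$, and (8) gives $|w_\infty-w_0|\le C_1/\alpha<\rho'$. Since $V$ is $b$-Lipschitz on $B$, this proves (a).

*Attraction.* It remains for (b) to show that any two equilibria $z,z'\in B$ have the same predictor. Let $d=V_{z'}-V_z$, and take $h$ from Lemma 3(ii) with $V_{z+h}=V_{z'}$. Since $J_z^*\delta_z=0$, (1) and (6) give
$$|\langle d,\delta_z\rangle|=|\langle d-J_zh,\delta_z\rangle|\le\tfrac\ell2|h|^2\le\tfrac{1-q}4\|d\|^2 .$$
The same bound holds for $\delta_{z'}$ by symmetry. As $Ad=\delta_z-\delta_{z'}$,
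$$(1-q)\|d\|^2\le\langle d,Ad\rangle\le\tfrac{1-q}2\|d\|^2,$$
so $d=0$.

*Error.* Let $e=V^*-\tilde V^*$. The equilibrium equation says that $\Pi Ae=0$, which is the first claim of (c). It gives $\|\Pi e\|=\|\Pi Ke\|\le q\|e\|$. With $\Pi^\perp=\mathrm{Id}-\Pi$, Pythagoras' theorem yields
$$\sqrt{1-q^2}\,\|e\|\le\|\Pi^\perp e\|\le\|V^*-\Pi_0V^*\|+\|\Pi^\perp\Pi_0V^*\|+\|\Pi^\perp\tilde V^*\|.$$
Write $\Pi_0V^*=J_0v$, with $v$ independent of $\alpha$. Since $\Pi^\perp J_{w_\infty}=0$, Assumption 2 and the expansion (1) of $V_{w_0}=0$ about $w_\infty$ give
$$\|\Pi^\perp\Pi_0V^*\|\le L|v|\,|w_\infty-w_0|,\qquad \|\Pi^\perp\tilde V^*\|\le\tfrac{\alpha L}2|w_\infty-w_0|^2 .$$
Both are $O(\alpha^{-1})$, which proves (c). ∎

### 4.2 Mean-field regime

Here a predictor is described by a probability measure $\nu$ on $\mathbb R\times\mathbb R^n$:
$$V_\nu=\int a\,\phi(\theta)\,\nu(da,d\theta),\qquad \phi:\mathbb R^n\to\mathcal F .$$
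For $f\in\mathcal F$, set $g_f(\theta)=\langle f,\phi(\theta)\rangle$. We replace Assumption 2 by the hypotheses of [AL22]. A number that a function does not attain counts as a regular value.

**Assumption 3.**

(a) The map $\phi$ is bounded and has a Lipschitz derivative. For each $f\in\mathcal F$, the functions $\xi\mapsto g_f(r\xi)$ converge in $C^1(\mathbb S^{n-1})$ to some $\bar g_f$ as $r\to\infty$. Both $g_f$ and $\bar g_f$ have dense sets of regular values.

(b) The functions $\phi(\theta)$ span a dense subspace of $\mathcal F$.

(c) For some $r_0>0$, the support of $\nu_0$ lies in $\{|a|\le r_0\}$ and meets every continuous path from $\{a=-r_0\}$ to $\{a=r_0\}$.

The mean-field TD dynamics moves each neuron by its TD update. That is, $t\mapsto V_{\nu_t}$ is continuous and $\nu_t=(X_t)_\#\nu_0$, where $X_t$ is the flow of
$$\dot a=g_t(\theta),\qquad\dot\theta=a\nabla g_t(\theta),\qquad g_t:=g_{\delta_t},\quad\delta_t:=A(V^*-V_{\nu_t}). \tag{9}$$
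This is the characteristic form of the transport equation $\partial_t\nu_t+\operatorname{div}\big(\nu_t\nabla(ag_t)\big)=0$. By (a) and Taylor's formula, $D\phi$ is bounded. Hence solutions of (9) cannot blow up in either time direction, and each $X_t$ is a homeomorphism.

**Theorem 4 (Mean-field optimality).** *Under Assumptions 1 and 3, if $V_{\nu_t}$ converges in $\mathcal F$, then its limit is $V^*$. In particular, if $\nu_t\to\nu^*$ in the Wasserstein distance $W_2$, then $V_{\nu^*}=V^*$.*

The second claim follows from the first by integrating
$$\|a\phi(\theta)-a'\phi(\theta')\|\le C\big(|a-a'|+|a'|\,|\theta-\theta'|\big)$$
against an optimal coupling. The statement in [AL22] does not name a topology. Its proof uses bounded-Lipschitz convergence of the signed measures $\int a\,\nu_t(da,\cdot)$. This also implies $V_{\nu_t}\to V_{\nu^*}$, because the $g_f$ with $\|f\|\le1$ are uniformly bounded and Lipschitz.

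We use one lemma, proved in Appendix B.

**Lemma 5.** *Suppose that $\delta_t\to f$ and $g_f(\theta_*)>0$. There are $\eta,t_0>0$ and an open set $U\ni\theta_*$ such that, on the time interval $[t_0,\infty)$:*

*(i) $g_t\ge\eta$ on $U$;*

*(ii) under (9), the set $[0,\infty)\times U$ is forward invariant and the set $(-\infty,0]\times U$ is backward invariant.*

**Proof of Theorem 4.** Suppose the limit is not $V^*$. Then $\delta_t\to f\ne0$ by (2), so $g_f(\theta_*)\neq0$ for some $\theta_*$ by Assumption 3(b). Replacing $(a,\phi)$ by $(-a,-\phi)$ if necessary, we may apply Lemma 5.

Up to time $t$, the coordinate $a$ of a trajectory changes by at most $\Lambda(t)=\int_0^t\sup|g_s|\,ds$. Choose $t_1$ with $\eta(t_1-t_0)>r_0+\Lambda(t_0)$. The first coordinate of the path $a\mapsto X_{t_1}^{-1}(a,\theta_*)$ stays within $\Lambda(t_1)$ of $a$. By Assumption 3(c), this path meets $\operatorname{supp}\nu_0$. So some trajectory starting in the support has $\theta(t_1)=\theta_*$.

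If $a(t_1)\le0$, backward invariance and (i) would give
$$a(t_0)\le-\eta(t_1-t_0)<-r_0-\Lambda(t_0),$$
which is impossible. Hence the open set $X_{t_1}^{-1}((0,\infty)\times U)$ meets the support, and has $\nu_0$-mass $m>0$. Forward invariance and (i) now give
$$\int a^2\,d\nu_t\ge m\eta^2(t-t_1)^2\qquad(t\ge t_1).$$
But $\frac d{dt}\int a^2d\nu_t=2\int ag_t\,d\nu_t=2\langle V_{\nu_t},\delta_t\rangle$ is bounded, so this moment grows at most linearly. This is a contradiction. ∎

## 5. Examples

Two explicit models explain the form of Theorem 2. In both, $V^*\ne0$ and $w_0=0$.

**Redundant parameters.** For $V_w=(w_1+w_2)V^*$, the equilibria form the line $w_1+w_2=1/\alpha$. No single parameter attracts a neighborhood, so attraction has to refer to the predictor, as it does in part (b) and in [AL22].

**A drop in rank.** For $p=1$ and $V_w=w^2V^*$, equation (3) reads $\dot w=2\langle V^*,AV^*\rangle\,w(\alpha^{-1}-w^2)$. The initialization is a repelling equilibrium for every $\alpha$. The rank hypothesis therefore cannot be removed.

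## 6. Conclusions and future work

The convergence of lazy TD learning comes down to inequality (7). The velocity is always orthogonal to the kernel of the Jacobian. In that direction the TD operator damps the motion at a fixed rate, while the opposing curvature term is proportional to the small residual $\delta_w$. All three proofs use the process only through (2), so they apply to any affine contraction of a Hilbert space. In the mean-field regime, convergence remains a hypothesis, as it is in [AL22]. It would be useful to find conditions that guarantee it for the unregularized flow.

## Appendix A. Supplementary proof for the lazy regime

**Proof of Lemma 3.** Let $k$ be the rank. If $k=0$, then $V$ is locally constant and both claims are trivial. Otherwise, the smallest eigenvalue of $J_w^*J_w$ on $\operatorname{ran}J_w^*$ is its $k$-th largest eigenvalue. This is positive at $w_0$ and continuous in $w$, which gives (i).

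For (ii) we follow the usual proof of the rank theorem. Let $Q$ be the orthogonal projection onto $\ker J_0$. The map
$$w\mapsto(\Pi_0V_w,\,Qw)\in\operatorname{ran}J_0\times\ker J_0$$
has invertible derivative at $w_0$. It therefore has a local $C^1$ inverse $\Psi(x,y)$, Lipschitz on a product of small balls.

Near $w_0$, both $\Pi_0J_w$ and $J_w$ have rank $k$, so their kernels coincide. Differentiating $\Pi_0V_{\Psi(x,y)}=x$ in $y$ thus shows that $V_{\Psi(x,y)}$ does not depend on $y$. Given $w=\Psi(x,y)$ and $w'=\Psi(x',y')$, let $h=\Psi(x',y)-w$. Then $V_{w+h}=V_{w'}$ and
$$|h|\le\operatorname{Lip}(\Psi)\|x'-x\|\le\operatorname{Lip}(\Psi)\|V_{w'}-V_w\|.$$
Taking $B$ and $\sigma$ small enough gives both claims. ∎

## Appendix B. Supplementary proof for the mean-field regime

**Proof of Lemma 5.** Write $g=g_f$ and $\bar g=\bar g_f$. For a function $F$ on $\mathbb R^n$, let $F^{[r]}(\xi)=F(r\xi)$ on the unit sphere. The set $U$ will be a superlevel set of the truncation
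$$G(\theta)=\begin{cases}g(\theta),&|\theta|\le R,\\ g(R\theta/|\theta|),&|\theta|\ge R.\end{cases}$$
Outside the ball $G$ is constant along rays, so we will need no control of radial derivatives.

*Outside the ball.* The bounded linear maps $h\mapsto g_h^{[r]}$ from $\mathcal F$ to $C^1(\mathbb S^{n-1})$, for $r\ge1$, are pointwise bounded by Assumption 3(a). By the uniform boundedness principle their norms are bounded. Hence $g_t^{[r]}\to\bar g$ in $C^1$ as $r,t\to\infty$ jointly.

The critical values of $\bar g$ form a compact nowhere dense set. Choose a nondegenerate compact interval $I_0\subset(0,g(\theta_*))$ avoiding them, and let $\eta=\frac12\min I_0$. For $R>|\theta_*|$ and $t_0$ large enough, all $r\ge R$ and $t\ge t_0$ satisfy
$$\sup|g_t-G|\le\eta,\qquad \nabla g^{[R]}\cdot\nabla g_t^{[r]}>0\ \text{ on }\{g^{[R]}\in I_0\}. \tag{10}$$
The first bound follows from uniform convergence. If the second failed for arbitrarily large $R$ and $t_0$, compactness of the sphere would give a critical point of $\bar g$ with value in $I_0$.

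*Inside the ball.* The critical values that $g$ takes on $\{|\theta|\le R\}$ also form a compact nowhere dense set. Choose a nondegenerate compact interval $I\subset I_0$ avoiding them. Since $\nabla g_t\to\nabla g$ uniformly, we may increase $t_0$ so that
$$\nabla g\cdot\nabla g_t>0\ \text{ on }\{|\theta|\le R,\ g\in I\}\qquad(t\ge t_0). \tag{11}$$

*Invariance.* Let $U=\{G>\min I\}$. It contains $\theta_*$, and (10) gives (i). For the outer formula defining $G$,
$$\nabla G(r\xi)\cdot\nabla g_t(r\xi)=r^{-2}\,\nabla g^{[R]}(\xi)\cdot\nabla g_t^{[r]}(\xi).$$
By (10) and (11), each of the two formulas satisfies $\nabla G\cdot\nabla g_t>0$ on its closed region wherever $G\in I$.

Along a trajectory, $G(\theta(t))$ is locally Lipschitz. Wherever its derivative exists, it equals the derivative of a formula valid at $\theta(t)$, since $G(\theta(\cdot))$ agrees with one such formula along a sequence of times approaching $t$. Thus, for almost every $t\ge t_0$ with $G(\theta(t))\in I$, the derivative $\frac d{dt}G(\theta(t))$ has the sign of $a(t)$.

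Now start in $[0,\infty)\times U$. As long as $\theta\in U$, part (i) shows that $a$ increases, so $a\ge0$. Consequently $G(\theta)$ is nondecreasing while it lies in $I$, and cannot fall to $\min I$. This proves forward invariance. Starting in $(-\infty,0]\times U$ and running time backward, $a$ decreases as long as $\theta\in U$, so $a\le0$. Then $G(\theta)$ is nondecreasing in reversed time while it lies in $I$, and backward invariance follows in the same way. ∎
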